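# TRIO: The Exact Asymptotic Trade-off between Feedback Rounds and Sampling Size in DUET's Model of Data Mixture Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A data mixture for an unseen evaluation task has to be tuned from feedback alone. DUET (Chen et al., 2025) does this over $T$ rounds, training $k$ models per round. Its guarantee is a limit as $T\to\infty$ for a fixed number $n$ of data domains. What can be achieved when $T$ and $k$ are polynomial in $n$, and how far can one replace the other?

We answer in the model of DUET's analysis: an objective of RKHS norm at most $B$ on the simplex, a squared exponential kernel with fixed length-scale $m$, and truncated exponential noise. Let $n\to\infty$ with $T=n^{\alpha+o(1)}$, $k=n^{\beta+o(1)}$ and $T/\log n\to\infty$. Outside countably many critical lines in the $(\alpha,\beta)$ plane, the minimax average regret converges to
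$$B\,\sup_x\ \mathbb P\Big(\textstyle\sum_i\min(Z_i,j)>\beta+j\alpha\ \text{ for some integer }j\ge1\Big)^{1/2}.$$
Here $x$ ranges over mixing ratios and the $Z_i$ are independent Poisson variables with means $x_i^2/m^2$. The limit can jump infinitely often as a fixed training budget moves from $k$ to $T$. As the target regret tends to zero, allowing only $n$ rounds doubles the exponent of the required budget. Finally, for every non-integer $\alpha$, DUET with the exploration schedule of its analysis has asymptotic worst-case average regret no better than that of training on one random domain.

## 1 Introduction

An LLM owner who cannot inspect the evaluation data can still try a mixing ratio, deploy the resulting model and collect a score. DUET organizes this loop with Bayesian optimization (BO). In each round it draws $k$ training sets with the proposed ratio and keeps the best score. The owner thus has two ways to spend $kT$ training runs. More rounds allow more ratios to be tried, while a larger sampling size measures each ratio more precisely.

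DUET's convergence theorem does not compare these options. It lets $T\to\infty$ first, which removes both $T$ and $n$ from the bound. How much can *any* algorithm gain from a given pair $(T,k)$ when there are many domains?

This paper determines the limiting answer, including its constant. We expand the objective in monomials of the mixing weights and decide which monomials can be found within the budget. Precise feedback lets an algorithm test many domains at once. However, pooling dilutes every weight, and high powers suffer most from dilution. The outcome depends on the whole exponent vector. For example, at $T=n^{1.2}$ and $k=n^{1.3}$, a term $x_ix_l^3$ with unknown $i,l$ can be found, but a term $x_i^2x_l^2$ cannot.

**Related works.** The lower bounds of Scarlett et al. (2017) and Iwazaki (2026) for the squared exponential kernel hold in fixed dimension. Ma and Scarlett (2026) give a bound for general kernels under Gaussian noise of variance $\sigma^2$, in terms of an effective dimension. Per round, that bound depends on $T$ and $\sigma$ only through $T/\sigma^2$. Our limit also holds for Gaussian noise with $\sigma=1/k$, and it is not a function of this ratio (Sec. 6). Like these works, we hide a function in the RKHS ball and compare it with a reference function. Our new ingredient is a family of fractional moment bounds on the simplex.

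Plateaus at polynomial sample sizes are known in kernel regression on the sphere, where the degree of a polynomial decides whether it is learned (Ghorbani et al., 2021). Known polynomials of fixed degree can be approximately minimized on the simplex in polynomial time (de Klerk et al., 2006). Wang and Zhang (2023) prove that GP-UCB with a polynomially growing exploration weight is suboptimal for Matérn kernels in fixed dimension, under a confidence assumption.

Our algorithm borrows hashing and medians from CountSketch (Charikar et al., 2002), sequential thresholding from Malloy and Nowak (2014), and the perceptron argument (Novikoff, 1962). Tyagi et al. (2018) used sketched finite differences to learn sparse interactions.

Our contributions, all in the model of Sec. 2.2 as $n\to\infty$, are:

- We find the limiting minimax regret at every non-critical $(\alpha,\beta)$, provided $T/\log n\to\infty$ (Theorem 4.1). Our algorithm **TRIO**, for **T**aylor **R**ecovery and **I**terative **O**ptimization, comes arbitrarily close to it.
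- For fixed $k$ and a fixed target regret strictly between two consecutive plateaus, we find the necessary number of rounds up to a constant factor (Theorem 4.2).
- We show that DUET, with its analyzed schedule and a horizon strictly between consecutive powers of $n$, gives every domain a vanishing average weight under any bounded feedback (Theorem 4.3).

## 2 Preliminaries

### 2.1 Bayesian optimization

Let $\kappa(x,x')=\exp(-\|x-x'\|^2/(2m^2))$. For an exponent $a\in\mathbb N_0^n$, write $|a|=\sum_ia_i$, $a!=\prod_ia_i!$ and $x^a=\prod_ix_i^{a_i}$. Expanding $e^{\langle x,x'\rangle/m^2}$ gives the standard features (Steinwart et al., 2006):
$$\kappa(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad \phi_a(x)=e^{-\|x\|^2/(2m^2)}\frac{x^a}{m^{|a|}\sqrt{a!}}.$$
Let $Z(x)$ have independent entries $Z_i\sim\mathrm{Poi}(x_i^2/m^2)$. Then
$$\phi_a(x)^2=\mathbb P(Z(x)=a).\tag{1}$$

Given observations $\mathbf y_t$ at $r_1,\dots,r_t$, let $K_t$ be the Gram matrix and $\kappa_t(x)=[\kappa(x,r_\tau)]_{\tau\le t}$. The posterior mean and variance are
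$$\mu_t(x)=\kappa_t(x)^\top(K_t+\zeta I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=1-\kappa_t(x)^\top(K_t+\zeta I)^{-1}\kappa_t(x).$$
On the simplex $\Delta_n=\{x\ge0:\|x\|_1=1\}$, DUET chooses
$$r_t\in\arg\min_{r\in\Delta_n}\ \mu_{t-1}(r)-\nu_t\sigma_{t-1}(r).\tag{2}$$
Let $\Gamma_t=\max_{r_1,\dots,r_t}\frac12\log\det(I+K_t/\zeta)$. DUET's analysis uses the schedule of Chowdhury and Gopalan (2017), which satisfies
$$1\le\zeta\le3,\qquad \nu_t\ge R\sqrt{\Gamma_{t-1}}\quad\text{for a constant }R>0.\tag{3}$$

### 2.2 Problem setting: many domains and a polynomial budget

Let $f(r)$ be the best evaluation loss attainable with mixing ratio $r\in\Delta_n$. Following DUET's analysis, we allow all real ratios and assume that $f$ belongs to the RKHS ball
$$\mathcal F_n=\{r\mapsto\langle w,\phi(r)\rangle:\|w\|\le B\}.$$
In round $t$, a possibly randomized algorithm chooses $r_t$ and observes $f(r_t)+\xi_{t,i}$ for $i=1,\dots,k$. The errors are independent, with density $\lambda e^{-\lambda u}/(1-e^{-\lambda c})$ on $[0,c]$. DUET keeps the minimum $\tilde y_t=f(r_t)+\epsilon_t$. Our algorithm uses only this minimum, while our lower bound allows all $k$ values.

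The parameters $B,m,\lambda,c$ are fixed and known. Define
$$R_T=\sum_{t=1}^T\big(f(r_t)-\min f\big),\qquad \mathcal R(n,T,k)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_n}\frac{\mathbb E R_T}{T}.$$
DUET's *attained* regret is $\sum_t(\tilde y_t-\min f)=R_T+\sum_t\epsilon_t$. Its minimax expected average is therefore exactly $\mathcal R+\mathbb E\epsilon_1$.

Our minimax results need only two properties of the noise, for some constant $\Lambda$:

- **(N1)** Shifting $f(r)$ by $u$ changes the law of one round's feedback by at most $\Lambda k|u|$ in total variation.
- **(N2)** From $v$ rounds at $r$, one can estimate $f(r)$ with mean absolute error at most $\Lambda/(k\sqrt v)$.

Property (N1) holds because the density is non-increasing, so the distance for one sample equals $\mathbb P(\xi\le|u|)$. For (N2), take the smallest observation. Its error exceeds $u$ with probability at most $e^{-\lambda kvu}$. A single Gaussian observation per round with standard deviation $1/k$ also has both properties.

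## 3 Optimizing Training Data Mixtures using TRIO

TRIO first estimates the part of $f$ that the budget makes visible. It then corrects for the remainder with a bounded number of adaptive rounds.

### 3.1 Reparameterization of the objective

Mixing weights must sum to one, which seems to prevent us from probing $f$ near the origin. The next lemma removes this obstacle. Its proof, in App. A.1, centers the features at the uniform ratio.

**Lemma 3.1.** *Every $f\in\mathcal F_n$ can be written on $\Delta_n$ as*
$$f(r)=\langle w,\phi(r)\rangle=e^{-\|r\|^2/(2m^2)}F(r),\qquad F(x)=\sum_aF_ax^a,\quad F_a=\frac{w_a}{m^{|a|}\sqrt{a!}},$$
*where $\|w\|\le B_n:=Be^{1/(2nm^2)}$ and $F(x+t\mathbf 1)=F(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$.*

So whenever $x\ge0$ and $\|x\|_1\le1$, we can measure $F(x)$ by training with the ratio $x+(1-\|x\|_1)\mathbf 1/n$.

### 3.2 Using pooled domains to recover visible terms

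Put $D_j(a)=\sum_i\min(a_i,j)$. Thus $D_1(a)$ counts the domains in $x^a$, and $D_j(a)$ equals its degree for large $j$. Given $\alpha,\beta\ge0$, call $a$ **hidden** if
$$D_j(a)>\beta+j\alpha\quad\text{for some integer }j\ge1,\tag{4}$$
and **visible** otherwise. In terms of the budget, (4) says that $kT^j$ is polynomially smaller than $n^{D_j(a)}$. When $\beta=0$, it reduces to $D_1(a)>\alpha$, since $D_j\le jD_1$.

Call $(\alpha,\beta)$ **non-critical** if either $\beta=0$ and $\alpha\notin\mathbb Z$, or $\beta>0$ and $\beta+j\alpha\notin\mathbb Z$ for every integer $j\ge1$.

**Lemma 3.2.** *Fix an integer $L\ge1$ and $\eta\in(0,1)$. In each case below, for large $n$, one can estimate all $F_a$ with $a\in V$ to within $\eta$, with probability at least $1-\eta$.*

*(a) For any $k$ and fixed integer $s\ge0$, take $V=\{a:|a|\le L,\ D_1(a)\le s\}$. Then $O(n^s)$ rounds suffice.*

*(b) Let $(\alpha,\beta)$ be non-critical with $\beta>0$, and let $k=n^{\beta+o(1)}$. Take $V=\{a\text{ visible}:|a|\le L\}$. Then $O(n^{\alpha'}\log n)$ rounds suffice, for some $\alpha'$ with $\alpha'=0$ or $\alpha'<\alpha$.*

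The proof is in App. A.2. To find a term with powers $d_1,\dots,d_s$, we pool domains into $s$ random blocks of sizes about $n^{\tau_1},\dots,n^{\tau_s}$. The signal shrinks by $n^{-\sum d_l\tau_l}$, and about $n^{\sum(1-\tau_l)}$ trials are needed. Visibility is the condition that lets both quantities fit the budget.

### 3.3 Interleaving model minimization and correction

Let $\psi(r)=(\phi_a(r))_{a\notin V}$ collect the remaining features. Minimizing the recovered part alone only guarantees regret of about $2B\max_r\|\psi(r)\|$. The loop below removes the factor two.

**Algorithm 1: TRIO** (inputs $L,\eta,V$)

1. Obtain estimates $\hat F_a$, $a\in V$, from Lemma 3.2.
2. Set $\hat g(r)=e^{-\|r\|^2/(2m^2)}\sum_{a\in V}\hat F_ar^a$, $\delta=(L+1)\eta$ and $\hat w=0$.
3. Repeat at most $1+\lfloor B_n^2/\delta^2\rfloor$ times:
   - Choose $\hat r\in\arg\min_{r\in\Delta_n}\hat g(r)+\langle\hat w,\psi(r)\rangle$.
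   - Estimate $f(\hat r)$ by $\hat y$, using (N2).
   - If $\hat y\le\hat g(\hat r)+\langle\hat w,\psi(\hat r)\rangle+3\delta$, leave the loop. Otherwise add $\delta\psi(\hat r)$ to $\hat w$.
4. Use $\hat r$ in all remaining rounds.

**Lemma 3.3.** *If every $\hat F_a$ is accurate to $\eta$ and every $\hat y$ is accurate to $\delta$, then*
$$f(\hat r)-\min f\le B_n\max_{r\in\Delta_n}\|\psi(r)\|+5\delta.$$

The proof is in App. A.3.

## 4 Theoretical Analysis

### 4.1 The minimax regret

Define
$$\rho(\alpha,\beta)^2=\sup_{q\ge1,\ x\in\Delta_q}\mathbb P\big(Z(x)\text{ is hidden}\big),\qquad \rho_s^2=\sup_{q\ge1,\ x\in\Delta_q}\mathbb P\big(D_1(Z(x))\ge s\big).$$

**Theorem 4.1.** *Let $(\alpha,\beta)$ be non-critical. If $T=n^{\alpha+o(1)}$, $k=n^{\beta+o(1)}$ and $T/\log n\to\infty$, then*
$$\lim_{n\to\infty}\mathcal R(n,T,k)=B\rho(\alpha,\beta).$$

For fixed $k$ we can locate the transitions without any logarithmic loss.

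**Theorem 4.2.** *Fix integers $k,s\ge1$ and $\varepsilon\in(B\rho_{s+1},B\rho_s)$. As $n\to\infty$, the smallest $T$ with $\mathcal R(n,T,k)\le\varepsilon$ is $\Theta(n^s)$.*

Both theorems are proved in App. A.4. They hold for any noise satisfying (N1) and (N2). They also hold if average regret is replaced by the expected regret of one final recommended ratio. The lower bound places the hidden part of a kernel function on a random set of domains.

### 4.2 How far DUET is from the optimum

**Theorem 4.3.** *Fix an integer $s\ge1$ and $Y>0$. Let $n\to\infty$ with $T/n^{s-1}\to\infty$ and $T/n^s\to0$. Suppose that, after a bounded number of arbitrary initial ratios, $r_t$ follows (2) and (3). Then, uniformly over all feedback sequences in $[-Y,Y]$,*
$$\Big\|\frac1T\sum_{t=1}^Tr_t\Big\|_\infty\to0.$$
*Consequently, for any sampling sizes $k$, DUET has $R_T/T\to B\rho_1$ on the following member of $\mathcal F_n$:*
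$$f_0(x)=-\frac B{\rho_1}\,e^{-(1+\|x\|^2)/(2m^2)}\big(e^{x_1/m^2}-1\big).$$
*Training on one uniformly random domain has expected regret at most $B\rho_1+o(1)$, uniformly over $\mathcal F_n$.*

The proof, in App. A.5, shows that most queries nearly maximize the posterior variance. A domain that is used often is learned too well to keep appearing in such queries. At the same horizons, TRIO comes arbitrarily close to $B\rho_s$ with $k=1$.

## 5 Practical considerations

Sampling size and rounds are not interchangeable. Write $\gamma=\alpha+\beta$ for the exponent of the total number of training runs. Then (4) becomes $D_j(a)>\gamma+(j-1)\alpha$. The constraint with $j=1$ sees only the total, but every later constraint is relaxed by moving budget into rounds.

When deployments are scarce, a large $k$ is still useful. For any fixed target regret, Lemma 3.2(b) with $\alpha=0$ and large $\beta$ shows that $O(\log n)$ rounds and polynomial $k$ suffice. The next section quantifies the price in training runs.

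## 6 Examples and Discussion

**Proposition 6.1.**

*(a) We have $\rho(0,\beta)^2=\mathbb P(\mathrm{Poi}(m^{-2})>\beta)$ and $\rho(\alpha,0)=\rho_{\lfloor\alpha\rfloor+1}$. Also $\rho_1^2=1-e^{-1/m^2}$ and $0<\rho_{s+1}\le\rho_1\rho_s$. If $m\ge1/\sqrt2$, then*
$$\rho_s^2=\max_{q\ge s}\ \mathbb P\big(\mathrm{Bin}(q,\,1-e^{-1/(qm)^2})\ge s\big).$$

*(b) Fix $\gamma\in(1,2)$. On $[0,1)$, the function $\alpha\mapsto\rho(\alpha,\gamma-\alpha)$ drops strictly at each point $1-(\gamma-1)/i$, $i=1,2,\dots$, and is locally constant elsewhere. It equals $\rho_2$ on $[1,\gamma]$.*

*(c) As $\gamma=\alpha+\beta\to\infty$, uniformly in $\alpha\in[0,\gamma]$,*
$$\log\frac1{\rho(\alpha,\beta)}=\Big(\frac12+o(1)\Big)\,\gamma\log\big(\gamma\max(1,\alpha)\big).$$

The proof is in App. A.6. For $m=B=1$, part (a) gives these limiting minimax regrets.

| Training runs $kT$ | $n^{0.5}$ | $n^{1.5}$ | $n^{2.5}$ | $n^{3.5}$ |
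|---|---|---|---|---|
| $k=1$ | 0.795 | 0.221 | 0.034 | 0.0037 |
| $T=\lceil\log^2n\rceil$ | 0.795 | 0.514 | 0.283 | 0.138 |

In all eight cases, DUET's average regret on $f_0$ under (3) tends to 0.795.

**The price of few rounds.** Let $\varepsilon\to0$. By (c), limiting regret $\varepsilon$ requires $\gamma\sim\log(B/\varepsilon)/\log\log(B/\varepsilon)$ when $k=1$. When $\alpha\le1$, the required exponent is asymptotically twice as large.

**Gaussian noise.** With $\sigma=1/k$, the pairs $(\alpha,\beta)=(2.5,0)$ and $(0,1.25)$ can be realized with the same $T/\sigma^2$. For $m=B=1$, their limits are 0.034 and 0.514. So no function of $T/\sigma^2$ describes the minimax regret.

## 7 Conclusion and Limitations

In DUET's model with many domains, condition (4) determines the limiting minimax regret at every non-critical polynomial budget with $T/\log n\to\infty$. We leave open the critical pairs and the regime $T=O(\log n)$.

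Our results are asymptotic, and TRIO's constants are large. They do not predict performance on the nine domains of DUET's experiments. Theorem 4.3 concerns average regret under the analyzed schedule. It does not cover the constant exploration weight used in those experiments, or the quality of the best mixture that DUET encounters.

## A Proofs

Constants $C$ may change from line to line. They never depend on $n,T,k$ or $f$. The unit vectors are $e_i$, and $\varepsilon_L=\mathbb P(\mathrm{Poi}(m^{-2})>L)$. Since $|Z(x)|\sim\mathrm{Poi}(\|x\|^2/m^2)$, we have $\mathbb P(|Z(x)|>L)\le\varepsilon_L$ on $\Delta_n$.

### A.1 Proof of Lemma 3.1

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. It preserves distances within $\Delta_n$, so $r\mapsto\phi(Pr)$ is a feature map for $\kappa$ there. Hence $f(r)=\langle w',\phi(Pr)\rangle$, where $\|w'\|\le B$ and $w'$ lies in the closed span of $\{\phi(y):y\perp\mathbf 1\}$.

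Put $F'(x)=e^{\|x\|^2/(2m^2)}\langle w',\phi(x)\rangle$. If $w'=\phi(y)$ with $y\perp\mathbf 1$, then $F'$ is a multiple of $e^{\langle x,y\rangle/m^2}$ and is invariant under shifts along $\mathbf 1$. Linearity and continuity extend this invariance to the closed span.

Since $\|Pr\|^2=\|r\|^2-1/n$, we obtain
$$f(r)=e^{1/(2nm^2)}e^{-\|r\|^2/(2m^2)}F'(r).$$
Take $w=e^{1/(2nm^2)}w'$. ∎

### A.2 Proof of Lemma 3.2

Lemma 3.1 gives
$$\sum_{|a|\le L}F_a^2\le C_0:=B_1^2\max(1,m^{-2L}).\tag{5}$$
We first show how to measure Taylor coefficients along a few directions.

**Lemma A.1.** *Fix integers $d\ge1$ and $Q>L$. Let $u_1,\dots,u_d\ge0$ satisfy $\|u_l\|_1\le1$, and put $G(z)=F(\sum_lz_lu_l)$. For $0<h\le1/(dQ)$, using $vQ^d$ rounds, one can estimate all Taylor coefficients of $G$ of degree at most $L$, each with mean absolute error at most*
$$Ch^{-L}\big(h^Q+1/(k\sqrt v)\big).$$
*The constant does not depend on $h$, $v$ or the $u_l$.*

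*Proof.* For $z\in h\{0,\dots,Q-1\}^d$, the point $x=\sum_lz_lu_l$ satisfies $x\ge0$ and $\|x\|\le\|x\|_1\le dQh\le1$. By Lemma 3.1 and (N2), $v$ rounds estimate $G(z)$ with mean absolute error at most $C/(k\sqrt v)$.

By Cauchy–Schwarz, the terms of degree at least $Q$ contribute at most
$$B_n\Big(\sum_{j\ge Q}\frac{\|x\|^{2j}}{m^{2j}j!}\Big)^{1/2}\le Ch^Q$$
to $|G(z)|$. Tensor-product interpolation on the grid reproduces the terms of degree below $Q$ exactly. An interpolated coefficient of degree $j$ is $h^{-j}$ times a fixed linear combination of the grid values. This gives the bound. ∎

**Proof of part (a).** For $a\in V$, apply Lemma A.1 to the unit vectors in the support of $a$, or to $e_1$ if $a=0$. Take $Q=L+1$, then $h$ small, then $v$ large. By Markov's inequality, $O(1)$ rounds estimate $F_a$ to within $\eta/3$ with probability at least $3/4$.

Fix a small $\theta\in(0,1)$. A median of $O(i)$ repetitions gives a *level-$i$ estimate*, which misses by more than $\eta/3$ with probability at most $\theta2^{-i}$.

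For each $a$, take fresh estimates at levels $i=1,\dots,i_0$, where $i_0=\lceil\log_2(2|V|)\rceil$. Stop and output zero as soon as an estimate has absolute value at most $2\eta/3$. If this never happens, output the last estimate.

An output can miss by more than $\eta$ in only two ways: $|F_a|>\eta$ and some level fails, or level $i_0$ fails. By (5), the total probability of these events over all $a$ is at most $\theta C_0/\eta^2+\theta$. Choose $\theta$ to make this at most $\eta/2$.

If $|F_a|\le\eta/3$, reaching level $i+1$ requires a failure at level $i$. Such an $a$ therefore costs $O(1)$ rounds in expectation. By (5), there are at most $9C_0/\eta^2$ other exponents, each costing $O(i_0^2)$. The expected total is $O(|V|)=O(n^s)$. Aborting at $2/\eta$ times this bound adds at most $\eta/2$ to the failure probability. ∎

**Proof of part (b).** The coefficient $F_0=F(0)$ is estimated directly by (N2), in $O(1)$ rounds and with failure probability at most $\eta/2$. Group the other $a\in V$ by their sorted nonzero entries $d_1\le\dots\le d_s$. There are boundedly many groups, so it suffices to treat one with failure probability $o(1)$.

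*Step 1: block sizes.* We find $\tau\in[0,1]^s$ such that
$$\sum_ld_l\tau_l<\beta,\qquad\text{and}\qquad\alpha':=\sum_l(1-\tau_l)\ \text{ is zero or less than }\alpha.\tag{6}$$
If $\sum_ld_l<\beta$, take every $\tau_l=1$.

Otherwise let $i$ be the first index with $d_1+\dots+d_i\ge\beta$, and put $j=d_i$. Set $\tau_l=1$ for $l<i$, set $\tau_l=0$ for $l>i$, and set $\tau_i=(\beta-\sum_{l<i}d_l)/j\in(0,1]$. Then $\sum_ld_l\tau_l=\beta$, and
$$j\sum_l(1-\tau_l)=j(s-i+1)+\sum_{l<i}d_l-\beta=D_j(a)-\beta<j\alpha.$$
The inequality is strict because $a$ is visible and $(\alpha,\beta)$ is non-critical. Decreasing $\tau_i$ slightly gives (6). Now fix $Q>L$ so large that
$$\sum_ld_l\tau_l<\beta(1-L/Q).\tag{7}$$

*Step 2: one trial.* Put $\theta=\min\{1/s,\ \eta^2/(48sC_0)\}$. Assign each domain independently to at most one of the blocks $W_1,\dots,W_s$, choosing $W_l$ with probability $\theta n^{\tau_l-1}$. Also give each domain an independent uniform color $\chi_i\in\{0,\dots,L\}$. Let $\omega$ be a primitive $(L+1)$-th root of unity.

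Put $t_l=\max(1,|W_l|)$. Let $u_{l,g}$ be $1/t_l$ times the indicator vector of the domains in $W_l$ with color $g$. Apply Lemma A.1 to these $s(L+1)$ directions, with $v=1$ and $h=k^{-1/Q}$. This $h$ is admissible for large $n$, and the trial uses $O(1)$ rounds.

In the power series $G$, formally substitute $z_{l,g}=t_l\omega^gy_l$. Let $U$ be the resulting coefficient of $\prod_ly_l^{d_l}$. It equals $\prod_lt_l^{d_l}$ times a sum of boundedly many Taylor coefficients of $G$ with weights of modulus one. So, given the blocks and colors, we obtain an estimate with
$$\mathbb E|\hat U-U|\le Ck^{L/Q-1}\prod_lt_l^{d_l}.\tag{8}$$
The substitution sets $x_i=\omega^{\chi_i}y_l$ for $i\in W_l$, and $x_i=0$ outside the blocks. Therefore
$$U=\sum_{b\in\mathcal B}F_b\,\omega^{\langle\chi,b\rangle},$$
where $\mathcal B$ consists of the exponents supported in $\bigcup_lW_l$ with $\sum_{i\in W_l}b_i=d_l$ for all $l$.

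*Step 3: accuracy of a trial.* Fix a representation $a=\sum_ld_le_{i_l}$ with distinct $i_l$. Say that the trial *hits* $a$ if $i_l\in W_l$ for every $l$. This has probability $p=\theta^sn^{-\alpha'}$. Condition on a hit, which leaves the other assignments and all colors independent.

First, $\mathbb Et_l\le2n^{\tau_l}$. So all $t_l\le24sn^{\tau_l}$, except with probability $1/12$.

Second, on that event the right side of (8) tends to zero by (7). So for large $n$, $|\hat U-U|\le\eta/2$ except with further probability $1/12$.

Third, every $b\in\mathcal B\setminus\{a\}$ uses a domain outside the support of $a$. That domain lies in a block with probability at most $s\theta$. The characters $\chi\mapsto\omega^{\langle\chi,b\rangle}$ with $|b|\le L$ are orthonormal, so
$$\mathbb E\big|U-F_a\omega^{\langle\chi,a\rangle}\big|^2=\sum_{b\ne a}F_b^2\,\mathbb P(b\in\mathcal B)\le s\theta C_0\le\eta^2/48.$$
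This difference exceeds $\eta/2$ in modulus with probability at most $1/12$.

Thus, given a hit, $\mathrm{Re}(\hat U\omega^{-\langle\chi,a\rangle})$ is within $\eta$ of $F_a$ with probability at least $3/4$.

*Step 4: medians.* Run $\lceil C_1p^{-1}\log n\rceil$ independent trials, shared by all exponents in the group. Estimate $F_a$ by the median over the trials that hit $a$.

By Chernoff's bound, there are at least $(C_1/2)\log n$ such trials, except with probability $n^{-C_1/8}$. Conditionally on which trials hit, Hoeffding's inequality then bounds the failure probability of the median by $n^{-C_1/16}$. Take $C_1=16(L+1)$ and a union bound over at most $(n+1)^L$ exponents. ∎

### A.3 Proof of Lemma 3.3

Write $f=g+\langle w^\perp,\psi\rangle$, where $w^\perp=(w_a)_{a\notin V}$. On the simplex, $\sum_{|a|=d}r^a\le\|r\|_1^d=1$ for each $d$. Hence $|\hat g-g|\le(L+1)\eta=\delta$.

If the stopping test fails, then $\langle w^\perp-\hat w,\psi(\hat r)\rangle>\delta$. Since $\|\psi\|\le1$, the update lowers $\|w^\perp-\hat w\|^2$ by at least $\delta^2$. This quantity starts at no more than $B_n^2$. So the test succeeds within the iteration limit, and $\|w^\perp-\hat w\|\le B_n$ throughout.

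Let $r^*$ minimize $f$. When the test succeeds,
$$\begin{aligned}
f(\hat r)&\le\hat g(\hat r)+\langle\hat w,\psi(\hat r)\rangle+4\delta\\
&\le\hat g(r^*)+\langle\hat w,\psi(r^*)\rangle+4\delta\\
&\le f(r^*)+\langle\hat w-w^\perp,\psi(r^*)\rangle+5\delta.
\end{aligned}$$
Cauchy–Schwarz completes the proof. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

**Upper bounds.** Fix $L$ and $\eta$. By (N2), $O(1)$ rounds make all the estimates $\hat y$ accurate to $\delta$ with probability at least $1-\eta$. The regret of any ratio is at most $2B$. Lemmas 3.2 and 3.3 therefore give
$$\mathbb Ef(\hat r)-\min f\le B_n\max_r\|\psi(r)\|+5(L+1)\eta+4B\eta.$$
If Steps 1–3 of TRIO use at most $T_0$ rounds, the expected average regret exceeds this bound by at most $2BT_0/T$.

For Theorem 4.1, let $V$ consist of the visible exponents of degree at most $L$. By (1), $\|\psi(r)\|^2\le\rho(\alpha,\beta)^2+\varepsilon_L$. Use Lemma 3.2(b) if $\beta>0$, and Lemma 3.2(a) with $s=\lfloor\alpha\rfloor$ if $\beta=0$. In both cases $T_0=o(T)$. Let $n\to\infty$, then $\eta\to0$, then $L\to\infty$.

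For Theorem 4.2, use Lemma 3.2(a). Then $\|\psi(r)\|^2\le\rho_{s+1}^2+\varepsilon_L$ and $T_0=O(n^s)$. For suitable $L$ and $\eta$, a large enough constant multiple of $n^s$ rounds gives regret below $\varepsilon$.

**Lower bounds.** Fix $x^0\in\Delta_q$ and a finite set $A\subset\mathbb N_0^q\setminus\{0\}$ with $\varrho^2:=\mathbb P(Z(x^0)\in A)>0$. For $n\ge2q$, let $\pi:[q]\to[n]$ be a uniformly random injection. It sends a vector in $\mathbb R^q$ to one in $\mathbb R^n$ by relabeling its coordinates and padding with zeros. Define
$$f_\pi(x)=-\frac B\varrho\sum_{a\in A}\phi_a(x^0)\,\phi_{\pi a}(x).$$
By (1), $f_\pi\in\mathcal F_n$ and $f_\pi(\pi x^0)=-B\varrho$. Also $|f_\pi(x)|\le C\sum_{a\in A}x^{\pi a}$ on $\Delta_n$.

For $x\in\Delta_n$ and $p>0$, we have $\sum_lx_l^p\le n^{1-\min(1,p)}$. Hence, for $a\in A$ with $s=D_1(a)$ and any integer $j\ge1$,
$$\mathbb E_\pi(x^{\pi a})^{1/j}\le\frac{\prod_{i:a_i>0}\sum_lx_l^{a_i/j}}{n(n-1)\cdots(n-s+1)}\le2^qn^{-D_j(a)/j}.\tag{9}$$
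Choose an integer $j_a\ge1$ for each $a\in A$. The function $y\mapsto\min(1,y)$ is subadditive and at most $y^{1/j_a}$. So (9) gives, for every $x\in\Delta_n$,
$$\mathbb E_\pi\min\big(1,\Lambda k|f_\pi(x)|\big)\le C\sum_{a\in A}\big(kn^{-D_{j_a}(a)}\big)^{1/j_a}.\tag{10}$$
Taking $j=1$ in (9) also gives $\mathbb E_\pi|f_\pi(x)|\le C/n$.

Now fix an algorithm, and run it on the zero function and on $f_\pi$ with the same internal randomness. While the runs agree, couple each round's feedback maximally. Let $r_t^0$ be the ratios of the zero run, which are independent of $\pi$. By (N1), the runs ever differ with probability at most
$$\sum_{t\le T}\mathbb E\min\big(1,\Lambda k|f_\pi(r_t^0)|\big),$$
and (10) bounds each summand. Moreover, $\mathbb Ef_\pi(r_t^0)\ge-C/n$ and $|f_\pi|\le B$. Thus, averaged over $\pi$, the expected regret of each round, and of a final recommendation, is at least
$$B\varrho-\frac Cn-C\sum_{a\in A}\Big(\frac{kT^{j_a}}{n^{D_{j_a}(a)}}\Big)^{1/j_a}.\tag{11}$$

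For Theorem 4.1, let $A$ consist of hidden exponents, and let $j_a$ witness (4). The error terms in (11) vanish. By choosing $x^0$ and $A$, we can bring $\varrho$ arbitrarily close to $\rho(\alpha,\beta)$.

For Theorem 4.2, choose $x^0$ and $A\subset\{a:D_1(a)\ge s\}$ with $B\varrho>\varepsilon$, and take every $j_a=1$. Then (11) is at least $B\varrho-C/n-CkT/n^s$. Regret at most $\varepsilon$ therefore requires $T=\Omega(n^s)$. ∎

### A.5 Proof of Theorem 4.3

For each $n$, fix an arbitrary feedback sequence $y_t\in[-Y,Y]$ and arbitrary tie-breaking. Proving convergence for every such choice proves uniformity. Write $\bar r_H=H^{-1}\sum_{t\le H}r_t$.

**Three preliminary bounds.** First, put $N(x)=D_1(Z(x))$ and $p_i=\mathbb P(Z_i\ge1)$. For $\|x\|\le1$ and $s\ge0$,
$$\mathbb P(N(x)=s)\ge e^{-1/m^2}\sum_{|S|=s}\prod_{i\in S}p_i\ge e^{-1/m^2}\,\mathbb P(N(x)\ge s).\tag{12}$$

Second, let $X,X'$ be independent and identically distributed in $\Delta_n$. The vector $\phi(0)$ is the unit vector of the exponent zero, so
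$$\big\|\mathbb E\phi(X)-(\mathbb E\phi_0(X))\,\phi(0)\big\|^2\le\mathbb E\big[e^{\langle X,X'\rangle/m^2}-1\big]\le e^{1/m^2}\|\mathbb EX\|_\infty.\tag{13}$$

Third, put $z_t=y_t-\mu_{t-1}(r_t)$ and $S_t=\zeta+\sigma_{t-1}^2(r_t)\in[1,4]$. The standard sequential factorization of a Gaussian density gives
$$\|\mu_t\|_\kappa^2\le\mathbf y_t^\top(K_t+\zeta I)^{-1}\mathbf y_t=\sum_{\tau\le t}z_\tau^2/S_\tau\le Y^2t.\tag{14}$$
Here $\|\cdot\|_\kappa$ is the RKHS norm on $\mathbb R^n$.

Let $g_t$ be the posterior covariance between the origin and $r_t$ before round $t$. In that round, $\mu(0)$ changes by $g_tz_t/S_t$ and $\sigma^2(0)$ falls by $g_t^2/S_t$. Cauchy–Schwarz and (14) give, for $u\le H$,
$$\max_{t\le H}|\mu_t(0)|\le Y\sqrt u+Y\sqrt{H\big(\sigma_u^2(0)-\sigma_H^2(0)\big)}.\tag{15}$$

**Lemma A.2.** *Let $H\le T$ satisfy $H/n^{s-1}\to\infty$ and $H/n^s\to0$ for some integer $s\ge1$. If $\max_{t\le H}|\mu_t(0)|=o(\sqrt H)$, then $\|\bar r_H\|_\infty\to0$.*

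*Proof.* Put $\ell(y)=\log(1+y/\zeta)$. We bound both sides of the standard identity
$$\log\det(I+K_H/\zeta)=\sum_{t\le H}\ell\big(\sigma_{t-1}^2(r_t)\big).\tag{16}$$

*Lower bound.* Fix $x^0\in\Delta_q$ with $\varrho^2=\mathbb P(N(x^0)\ge s)>0$, and let $\pi$ be a random injection as in App. A.4. Restrict $\phi(\pi x^0)$ to the exponents with $D_1\ge s$ and divide by $\varrho$. Call the resulting unit vector $v_\pi$. For any unit vector $w$, Cauchy–Schwarz gives
$$\mathbb E_\pi\langle w,v_\pi\rangle^2\le\sum_{D_1(a)\ge s}w_a^2\,\mathbb P\big(\mathrm{supp}\,a\subseteq\pi[q]\big)\le(q/n)^s.$$
Let $\Pi$ project onto the features of any $t\le H$ design points. Then $\mathbb E_\pi\|\Pi v_\pi\|^2\le H(q/n)^s=o(1)$. Also
$$\sigma_t(\pi x^0)\ge\|(I-\Pi)\phi(\pi x^0)\|\ge\varrho-\|\Pi v_\pi\|.$$
Thus $\mathbb E_\pi\sigma_t(\pi x^0)\ge\varrho-o(1)$, uniformly over designs. Choosing points greedily in (16) shows that $\Gamma_t\ge c_1t$ for all $t\le H$ and large $n$, with $c_1>0$ fixed. Hence $\nu_t\ge R\sqrt{c_1(t-1)}$.

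Since $\mathbb E_\pi\pi x^0=\mathbf 1/n$, the hypothesis together with (13) and (14) gives $\mathbb E_\pi\mu_t(\pi x^0)=o(\sqrt H)$, uniformly in $t\le H$. Comparing $r_t$ with $\pi x^0$ in (2) and averaging over $\pi$ yields
$$\sigma_{t-1}(r_t)\ge\varrho-o(1)-\frac{|\mu_{t-1}(r_t)|+o(\sqrt H)}{\nu_t}.$$
By (14), $\sum_{t\le H}\mu_{t-1}(r_t)^2=O(H)$. So $|\mu_{t-1}(r_t)|\le H^{1/4}$ in all but $O(\sqrt H)$ rounds. For each fixed $\theta>0$, the fraction above is $o(1)$ in all remaining rounds with $t\ge\theta H$. Letting $\theta\to0$ and $\varrho\to\rho_s$, we find that (16) is at least $H(\ell(\rho_s^2)-o(1))$.

*Upper bound.* Suppose that, along a subsequence, some coordinate $i$ of $\bar r_H$ is at least a constant $2\eta>0$. Then $(r_t)_i\ge\eta$ in at least $\eta H$ rounds.

For $x\in\Delta_n$, let $N'$ count the nonzero entries of $Z(x)$ outside coordinate $i$. By (12),
$$\rho_s^2\ge\mathbb P(N'\ge s)+p_i\,\mathbb P(N'=s-1)\ge\big(1+e^{-1/m^2}p_i\big)\mathbb P(N'\ge s).$$
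So $\mathbb P(N'\ge s)\le\rho_s^2$ always. When $x_i\ge\eta$, it is at most $\rho_s^2-\eta'$ for a fixed $\eta'>0$.

Let $V$ consist of the exponents of degree at most $L$ with at most $s-1$ nonzero entries outside coordinate $i$. Then $|V|=O(n^{s-1})=o(H)$. Following the splitting idea of Vakili et al. (2021), write $K_H=K'+K''$, where $K'$ uses the features in $V$. Both parts are positive semidefinite, so
$$\log\det(I+K_H/\zeta)\le\log\det(I+K'/\zeta)+\log\det(I+K''/\zeta).$$
The matrix $K'$ has rank at most $|V|$ and trace at most $H$. The first term is therefore at most $|V|\log(1+H/|V|)=o(H)$.

By (1), the diagonal entry of $K''$ at $x$ is at most $\mathbb P(N'\ge s)+\varepsilon_L$. We have $\ell'\le1$ on $[0,\infty)$ and $\ell'\ge1/4$ on $[0,1]$. Hadamard's inequality thus bounds the second term by
$$H\big(\ell(\rho_s^2)+\varepsilon_L-\eta\eta'/4\big).$$
For large fixed $L$, this contradicts the lower bound. ∎

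**Verifying the hypothesis of Lemma A.2.** Choose integers $J\to\infty$ so slowly that $J^{J+1}=o(\min(n,T))$. The variance $\sigma_t^2(0)$ is non-increasing and lies in $[0,1]$. So some $u\in\{J,J^2,\dots,J^J\}$ satisfies $\sigma_u^2(0)-\sigma_{Ju}^2(0)\le1/J$.

Put $H=Ju$. By (15), $\max_{t\le H}|\mu_t(0)|\le2Y\sqrt{H/J}$. Lemma A.2 with $s=1$ gives $\|\bar r_H\|_\infty\to0$.

Next use the variational formula
$$\sigma_H^2(0)=\min_{\vartheta\in\mathbb R^H}\Big\|\phi(0)-\sum_t\vartheta_t\phi(r_t)\Big\|^2+\zeta\|\vartheta\|^2.$$
Let $X$ be uniform on $r_1,\dots,r_H$, and take $\vartheta_t=1/(H\,\mathbb E\phi_0(X))$. Since $\phi_0\ge e^{-1/(2m^2)}$ on $\Delta_n$, (13) gives $\sigma_H^2(0)\le C(\|\bar r_H\|_\infty+1/H)\to0$.

A second use of (15) gives
$$\max_{t\le T}|\mu_t(0)|\le Y\sqrt H+Y\sigma_H(0)\sqrt T=o(\sqrt T).$$
Lemma A.2 at horizon $T$ now proves $\|\bar r_T\|_\infty\to0$.

**The example.** Put $\varphi=e^{-1/(2m^2)}$. We have $\rho_1^2=\max_x(1-e^{-\|x\|^2/m^2})=1-\varphi^2$. The function $f_0$ has coefficient vector $-(B/\rho_1)(\phi(e_1)-\varphi\phi(0))$, whose norm is $B$ and whose entry at exponent zero vanishes.

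By Cauchy–Schwarz, $f_0\ge-B\rho_1$ on $\Delta_n$, with equality at $e_1$. Also $|f_0(x)|\le Cx_1$. The feedback is bounded by $B+c$ for every $k$, so $R_T/T\to B\rho_1$.

Finally, apply (13) to a uniformly random vertex. For any $f\in\mathcal F_n$ with minimizer $r^*$, the expected regret of that vertex is at most $B\|\varphi\phi(0)-\phi(r^*)\|+o(1)$. The squared norm equals $1-2\varphi\phi_0(r^*)+\varphi^2\le\rho_1^2$. ∎

### A.6 Proof of Proposition 6.1

**Part (a).** At $\alpha=0$, hidden means $|a|>\beta$. The Poisson mean $\|x\|^2/m^2$ of $|Z(x)|$ is largest at a vertex, which gives the formulas for $\rho(0,\beta)$ and $\rho_1$. At $\beta=0$, hidden means $D_1(a)>\alpha$. Each $\rho_s$ is clearly positive, and (12) gives $\rho_{s+1}^2\le\rho_1^2\rho_s^2$.

Now let $m\ge1/\sqrt2$. Among the maximizers of $\mathbb P(N(x)\ge s)$ on $\Delta_q$, take one with the smallest support. Suppose it has two unequal positive entries. Write them as $m(y\pm\sqrt v)$, and let $v$ vary over $[0,y^2]$ with everything else fixed. Since $2my\le1$, we have $2y^2\le1$.

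Let $P_1$ and $P_2$ be the probabilities that the other entries of $Z$ have exactly $s-1$ and $s-2$ nonzero values. The objective is
$$\Phi(v)=\text{const}+(P_2-P_1)e^{-2y^2-2v}-2P_2e^{-y^2-v}\cosh(2y\sqrt v).$$
Differentiating gives
$$e^{2v}\Phi'(v)=\text{const}+2P_2e^{v-y^2}\sum_{j\ge0}\frac{(2y)^{2j}v^j}{(2j)!}\Big(1-\frac{2y^2}{2j+1}\Big).$$
The right side is non-decreasing, so $\Phi$ is convex in the variable $-e^{-2v}$. It has an interior maximum and is therefore constant. Moving to $v=y^2$ then shrinks the support, a contradiction.

The maximizer is thus uniform on its support, which gives the binomial formula. The maximum over $q$ exists because the binomial probability is at most $\binom qs(qm)^{-2s}\to0$.

**Part (b).** Every $a$ with $D_1(a)\ge2$ is hidden, and $a=0$ is visible. For $d\ge1$, the exponent $de_l$ is hidden exactly when $(d-1)(1-\alpha)>\gamma-1$. So the hidden set changes only at the points $\alpha_i=1-(\gamma-1)/i$, where it loses the exponents $(i+1)e_l$. For $\alpha\ge1$ it equals $\{D_1\ge2\}$.

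It remains to show that each drop is strict. Any $x$ that nearly attains the supremum at $\alpha_i$ satisfies
$$\rho_2^2/2\le\mathbb P(Z(x)\ne0)\le\|x\|^2/m^2\le\|x\|_\infty/m^2.$$
If $l$ is its largest coordinate, then $\mathbb P(Z(x)=(i+1)e_l)$ is at least a positive constant independent of $x$. This probability is added to that of the hidden set when $\alpha<\alpha_i$.

**Part (c).** Put $\bar\alpha=\max(1,\alpha)$. Suppose that $Z(x)$ satisfies (4) with index $j$. Set $b_i=\min(Z_i,j)$ and $d=|b|$. Then $Z\ge b$, $d>\gamma$ and $\max_ib_i\le d/\bar\alpha$.

For any fixed $b$ with these properties,
$$\mathbb P(Z\ge b)\le\frac{x^{2b}}{m^{2d}\,b!},\qquad x^b\le\prod_i(b_i/d)^{b_i}\le\bar\alpha^{-d}.$$
Since $\sum_{|b|=d}x^b/b!=1/d!$, a union bound gives
$$\rho(\alpha,\beta)^2\le\sum_{d>\gamma}\frac{(\bar\alpha m^2)^{-d}}{d!}\le e^{O(\gamma)}(\gamma\bar\alpha)^{-\gamma}.$$

For the reverse bound, let $\gamma\ge e$ and put
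$$j=\Big\lceil\frac\gamma{\bar\alpha\log\gamma}\Big\rceil,\qquad s=\lfloor\alpha+\beta/j\rfloor+1,\qquad d=js.$$
The exponent $(j,\dots,j)\in\mathbb N_0^s$ is hidden. Moreover, $d\le\gamma+2\gamma/\log\gamma+1$ and $s\le3\bar\alpha\log\gamma$. At the uniform ratio on $s$ domains, this exponent has probability
$$e^{-1/(sm^2)}(sm)^{-2d}(j!)^{-s}\ge e^{-1/m^2}(m^2sd)^{-d}.$$
Therefore
$$\log\rho(\alpha,\beta)^{-2}\le d\log(m^2sd)+O(1)\le(1+o(1))\,\gamma\log(\gamma\bar\alpha).\qquad∎$$
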